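# Streaming Coresets for M-Estimators by Pairing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Braverman, Feldman, Lang and Rus state that a $(k,\epsilon)$-coreset for clustering in a $\rho$-metric space can be maintained on every prefix of a stream, with probability $1-\delta$, in $O(\epsilon^{-2}k(\log k\log n+\log\frac1\delta))$ space and worst-case update time. We give a short proof of this bound whenever the square root of the cost function satisfies the triangle inequality. This covers the five estimators they list: $k$-median, $k$-means, Huber, Cauchy and Tukey.

For arbitrary $\rho$-metrics the printed bound is false. We exhibit a 2-metric on $O(k^2)$ points whose coresets need more than $k^2$ points at constant $\epsilon$. In that generality our proof gives the bound with $k$ in place of $\log k$.

The algorithm pairs nearby points of equal weight and keeps a random member of each pair at twice the weight. The analysis consists of one counting lemma and one exponential moment. It uses no bicriterion approximation and no offline coreset theorem.

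**Keywords and phrases:** Streaming, Clustering, Coresets

## 1 Introduction

A streaming algorithm reads points $p_1,\dots,p_n$ once, in order, and can remember only a few of them. For clustering, it should remember a coreset: a small weighted set on which every choice of $k$ centers has nearly its true cost. The main theorem of Braverman, Feldman, Lang and Rus [4, Theorem 3] asserts that for $\rho=O(1)$ such a set can be kept valid throughout the stream, with probability $1-\delta$, in space and worst-case update time

$$O\big(\epsilon^{-2}k(\log k\log n+\log\tfrac1\delta)\big). \tag{$*$}$$

Their proof imports a streaming bicriterion algorithm, an offline approximation algorithm and a sensitivity sampling theorem. It then simulates independent samples from a distribution that changes with every arrival. We replace all of this by two elementary lemmas. The only imported result is linear-time selection.

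The statement cannot be proved exactly as printed, for two reasons. First, the number of possible centers must be bounded. We take it to be polynomial in $n$, the usual convention for metric coresets. Second, even under this convention $(*)$ fails for some 2-metrics, and it fails for the estimator $x^z$ for every $z>2$. Section 6 proves these claims.

We prove $(*)$ for every estimator of at most quadratic growth. For all $\rho$-metrics we prove it with $\log k$ replaced by $k$, and the resulting quadratic dependence on $k$ is necessary. Both results retain the single pass, the worst-case update time and the guarantee on every prefix.

## 2 Definitions

For $\rho\ge1$, a *$\rho$-metric* on a set $\mathcal X$ is a symmetric function $D:\mathcal X\times\mathcal X\to[0,\infty)$ with $D(x,x)=0$ and $D(x,z)\le\rho(D(x,y)+D(y,z))$. For a set of centers $Z$ and a set $P$ with nonnegative weights $w$, write

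$$D(p,Z)=\min_{z\in Z}D(p,z),\qquad \mathrm{COST}(P,w,Z)=\sum_{p\in P}w(p)D(p,Z).$$

Passing through the center nearest to $y$ gives $D(x,Z)\le\rho(D(x,y)+D(y,Z))$.

The stream is fixed in advance, its points have unit weight, and its length $n\ge2$ is known. We write $P_i=\{p_1,\dots,p_i\}$, treating repeated points as separate items. A point or a number takes $O(1)$ space, and evaluating $D$ takes $O(1)$ time.

Centers come from a fixed set of at most $N$ points, where $n\le N\le n^{O(1)}$. This may be all of $\mathcal X$ when $\mathcal X$ has polynomial size, or the set of stream points when $\mathcal X$ is arbitrary. The algorithm needs to know only $N$.

**Definition 1.** A weighted set $(Q,w)$ is a *$(k,\epsilon)$-coreset* for $P$ if every set $Z$ of $k$ centers satisfies
$$|\mathrm{COST}(Q,w,Z)-\mathrm{COST}(P,1,Z)|\le\epsilon\,\mathrm{COST}(P,1,Z).$$

**Definition 2.** We call $D$ a *squared metric* if $\sqrt D$ satisfies the triangle inequality. A squared metric is a 2-metric.

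An $M$-estimator has the form $D=\psi\circ d$ for a metric $d$. Suppose that $\psi(0)=0$, that $\psi$ is nondecreasing, and that $\psi$ has *at most quadratic growth*, meaning that $\psi(x)/x^2$ is nonincreasing. Then $\sqrt{\psi(x)}/x$ is nonincreasing, so $\sqrt\psi$ is subadditive and $D$ is a squared metric. Table 1 lists examples.

**Table 1.** The estimators of [4], with Tukey's in its standard continuous form. Each has at most quadratic growth.

| Estimator | $\psi(x)$ for $x<1$ | $\psi(x)$ for $x\ge1$ |
|---|---|---|
| $k$-median | $x$ | $x$ |
| $k$-means | $x^2$ | $x^2$ |
| Huber | $x^2/2$ | $x-1/2$ |
| Cauchy | $\log(1+x^2)$ | $\log(1+x^2)$ |
| Tukey | $(1-(1-x^2)^3)/6$ | $1/6$ |

## 3 Techniques

We compress by a single operation, the *flip*: given two points of equal weight, toss a fair coin, delete the loser and double the weight of the winner. If the two points contribute $u$ and $v$ to the cost of $Z$, a flip changes that cost by $\pm(u-v)$. The cost is therefore a martingale, and it remains to keep its steps small and to bound their accumulation.

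Small steps exist by the pigeonhole principle. For any $Z$, most points of a large buffer contribute little. There are only $k$ clusters and $1+\log_2 n$ possible weights, so most of these cheap points share both cluster and weight with another cheap point. The set $Z$ itself thus certifies that greedy pairing finds good pairs, and the algorithm never needs to compute a clustering.

A point may survive $\log_2 n$ flips, and bounding the variance separately for each weight would lose that factor. However, a survivor's contribution doubles each time, so its early flips matter geometrically less. A potential function records this and removes the loss.

## 4 Related Work

**Table 2.** Streaming coreset sizes in general spaces for constant $\delta$ and $\rho$. The first four rows are as reported in [4].

| Problem | Streaming size | Paper |
|---|---|---|
| Metric $k$-median | $O(\epsilon^{-2}k\log k\log^4n)$ | [8] |
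| Metric $k$-means | $O(\epsilon^{-4}k\log k\log^6n)$ | [8] |
| Metric $M$-estimators | $O(\epsilon^{-2}k^{O(k)}\log^7n)$ | [9] |
| $\rho$-metrics | $O(\epsilon^{-2}k\log k\log n)$, but see Section 6 | [4] |
| Squared metrics | $O(\epsilon^{-2}k\log k\log n)$ | Theorem 3 |
| $\rho$-metrics | $O(\epsilon^{-2}k^2\log n)$ | Theorem 3 |

**Offline bounds.** Metric $k$-median and $k$-means have coresets of size $\tilde O(\epsilon^{-2}k\log N)$ [5]. Higher powers of the distance are known to need more. Huang, Li and Wu [12] showed this in doubling metrics, and Hu, Huang, Li and Xu [11] recently determined the optimal size there. Our counterexample is a small instance of their pattern, in which one group of points is tested while all other groups are served cheaply.

**Streaming.** The closest work is [4]. Later Euclidean algorithms combine online sensitivity sampling with merge-and-reduce [7], and add compact encodings to remove the remaining overhead [6, 18]. The comparison tables in [6, 7] already list the Euclidean form of [4] with a quadratic dependence on $k$.

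**Random halving.** Keeping a random endpoint of each edge of a matching is a classical device from discrepancy theory [16]. Phillips [17] applied it to matchings of nearby points, and the local pivotal method of survey sampling [10] is similar. Random halving with power-of-two weights underlies the quantile sketches of [1, 13].

From the resparsification framework of Kyng, Pachocki, Peng and Sachdeva [14] we borrow the idea of treating the whole run, including unread items, as one martingale that is stopped at its first failure. The averaging step that ends Lemma 4 is the one behind the usual sensitivity bounds [15], [4, Lemma 6]. Our contribution is the pairing rule and its analysis for clustering.

### 4.1 Merge and Reduce Tree

The merge-and-reduce tree, which goes back to Bentley and Saxe [2], also compresses a point up to $\log n$ times. It allows each level an error of $\epsilon/\log n$ and stores a coreset per level, which costs several logarithmic factors. Here all weights share one buffer, and all compressions share one error bound.

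## 5 Streaming Algorithm

**Theorem 3 (Main Theorem).** *Let $\epsilon,\delta\in(0,1)$. There is a one-pass insertion-only algorithm that, with probability at least $1-\delta$, holds a $(k,\epsilon)$-coreset for $P_i$ after the $i$-th arrival, simultaneously for all $i\le n$. Its space and worst-case update time are*

1. *$O\big(\epsilon^{-2}\log(2k)\,(k\log n+\log\frac1\delta)\big)$ if $D$ is a squared metric;*
2. *$O\big(\rho^3\epsilon^{-2}k\,(k\log n+\log\frac1\delta)\big)$ if $D$ is any $\rho$-metric.*

*These resource bounds hold for every outcome of the coins. The coreset consists of input points with positive integer weights.*

The first bound is at most $(*)$, where as usual $\log k$ is read as at least 1.

The two cases differ only in the buffer size. Put $\Lambda=32(4+\ln k)$ in the first case and $\Lambda=30\rho^3k$ in the second. Let $m$ be the least multiple of $k$ with

$$m\ge32\Lambda\epsilon^{-2}\ln(2nN^k/\delta), \tag{1}$$

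and let $g=m/k$. Then $m$ has the order stated in the theorem, and $g\ge1+\log_2n$ because $N\ge n$.

Section 5.1 chooses the pairs, Section 5.2 bounds the error of a sequence of flips, and Section 5.3 combines the two.

### 5.1 Choosing the Pairs

Let $(B,w)$ consist of $9m$ points whose weights are powers of two in $[1,n]$. At most $g$ different weights occur. The following procedure is deterministic, with ties broken by arrival order.

> **Procedure** PAIRS$(B,w)$
>
> 1. For each $x\in B$, let $R(x)$ be the $g$-th smallest value of $D(x,x')$ over the points $x'\in B$ with $w(x')\ge w(x)$. If there are fewer than $g$ such points, let $R(x)=\infty$.
> 2. Scan the points $x\in B$. If $x$ is unpaired and some other unpaired point has the same weight, let $y$ be the nearest such point. Form the ordered pair $(x,y)$ and give it the *score* $w(x)\max\{D(x,y),R(x)\}$.
> 3. Return the $m$ pairs of lowest score.

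At most one point of each weight stays unpaired. Since $g\le m$, Step 2 forms at least $4m$ disjoint pairs.

Any order statistic of $s$ numbers can be found deterministically in $O(s)$ time and space [3]. Handling one $x$ at a time, PAIRS therefore takes $O(m^2)$ time and $O(m)$ space.

**Lemma 4.** *Let $Z$ be a set of $k$ centers and put $c(x)=w(x)D(x,Z)$. Suppose that $t>0$ and $\sum_{x\in B}c(x)\le mt$. Then every returned pair $(x,y)$ satisfies*
$$w(x)D(x,y)\le2\rho t\qquad\text{and}\qquad c(x),\,c(y)\le5\rho^3kt.$$

**Proof.** Split $B$ into $k$ clusters by assigning each point to a nearest center. Call $x$ *cheap* if $c(x)\le t$. If $x,x'$ are cheap points of one cluster and $w(x')\ge w(x)$, then passing through their common center gives

$$w(x)D(x,x')\le\rho\,(c(x)+c(x'))\le2\rho t. \tag{2}$$

Among the pairs formed in Step 2, set aside $(x,y)$ in each of the following cases.

- The point $x$ is not cheap. There are at most $m$ such points.
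- The point $x$ is among the $g$ heaviest cheap points of its cluster (all of them, if there are fewer than $g$). There are at most $kg=m$ such points.
- When the pair was formed, $x$ was the last unpaired cheap point of its weight in its cluster. This happens at most once per cluster and weight, so at most $kg=m$ times.

At least $m$ pairs remain. For each of them, $x$ is cheap, its cluster contains $g$ cheap points at least as heavy as $x$, and a cheap partner of equal weight was available in that cluster. By (2), its score is at most $2\rho t$. Hence every returned pair has score at most $2\rho t$, which proves the first claim.

For a returned pair $(x,y)$, the bound on $w(x)R(x)$ supplies $g$ points $x'$ with $w(x')\ge w(x)$ and $w(x)D(x,x')\le2\rho t$. One of them has $c(x')\le mt/g=kt$. Therefore
$$c(x)\le\rho(2\rho t+kt)\le3\rho^2kt,\qquad c(y)\le\rho(2\rho t+c(x))\le5\rho^3kt.\qquad\blacksquare$$

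### 5.2 Bounding the Error

**Lemma 5.** *Let $0<H\le U$ and $L=H(3+\ln(U/H))$. Start with a finite list of nonnegative numbers with sum $F>0$. At each of a bounded number of steps, depending on the earlier coins, a process either stops or picks two entries $u,v$ with*
$$\max\{u,v\}\le U\qquad\text{and}\qquad(u-v)^2\le H\max\{u,v\}.$$
*It replaces them by $(2u,0)$ or $(0,2v)$ according to a fresh fair coin. Then the final sum $S$ satisfies*
$$\Pr\big(|S-F|>\epsilon F\big)\le2\exp\Big(-\frac{\epsilon^2F}{32L}\Big).$$

**Proof.** Define the potential
$$\varphi(s)=s\int_0^{\min\{s,2U\}}\min\{1,H/r\}\,dr .$$
It is continuous, $\varphi(0)=0$, and for $s\ne2U$ we have $0\le\varphi'(s)\le H(1+\ln(2U/H))+H\le L$. For $0\le s\le U$,
$$\varphi(2s)-2\varphi(s)=2s\int_s^{2s}\min\{1,H/r\}\,dr\ge\min\{s^2,Hs\}.$$
At $s=\max\{u,v\}$ the right side is at least $(u-v)^2$. Thus every step satisfies

$$\varphi(2u)+\varphi(2v)-2\varphi(u)-2\varphi(v)\ge(u-v)^2. \tag{3}$$

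Fix a sign $\sigma\in\{-1,1\}$. Put $\theta=\epsilon/(16L)$ and $G(s)=\sigma s-4\theta\varphi(s)$. Since $4\theta L=\epsilon/4$, the function $G$ is 2-Lipschitz. Let $Y$ be the sum of $G$ over the list.

A step replaces $G(u)+G(v)$ by $G(2u)$ or by $G(2v)$. It therefore changes $Y$ by $\mu\pm\eta$ with a fair sign, where by (3) and the Lipschitz bound
$$\mu=\frac{G(2u)+G(2v)}2-G(u)-G(v)\le-2\theta(u-v)^2,\qquad \eta=\frac{|G(2u)-G(2v)|}2\le2|u-v|.$$
Given the past, the step multiplies $e^{\theta Y}$ in expectation by
$$e^{\theta\mu}\cosh(\theta\eta)\le e^{\theta\mu+\theta^2\eta^2/2}\le1.$$
Hence $\mathbb E\,e^{\theta(Y_{\rm end}-Y_{\rm start})}\le1$.

Suppose that $\Delta=\sigma(S-F)$ exceeds $\epsilon F$. Then $\epsilon S\le\epsilon F+\epsilon\Delta\le2\Delta$. Using $0\le\varphi(s)\le Ls$, we get
$$Y_{\rm end}-Y_{\rm start}\ge\Delta-\epsilon S/4\ge\Delta/2>\epsilon F/2.$$
By Markov's inequality this has probability at most $e^{-\theta\epsilon F/2}=e^{-\epsilon^2F/(32L)}$. Summing over the two signs proves the lemma. $\blacksquare$

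### 5.3 Maintaining the Coreset

#### 5.3.1 Overview of the algorithm

When the buffer holds $9m$ points, we start PAIRS on a copy of it and spread the work over the next $m$ arrivals. We then flip the $m$ returned pairs, which brings the buffer back to $9m$ points.

> **Algorithm 1.** Start with $Q=\emptyset$. When $p_i$ arrives:
>
> 1. Add $p_i$ to $Q$ with weight 1.
> 2. If a call to PAIRS is in progress, advance it by $O(m)$ steps, enough for it to finish within $m$ arrivals.
> 3. If $|Q|=10m$, flip each of the $m$ returned pairs in turn.
> 4. If now $|Q|=9m$, start PAIRS on a copy of $(Q,w)$.
> 5. Output the current $(Q,w)$ as $(Q_i,w_i)$.

Flips preserve total weight, so all weights are powers of two in $[1,n]$, as PAIRS requires. The returned pairs are disjoint, so each pair still has the weights it had in the copy when it is flipped.

**Memory and time.** We store at most $10m$ points and the workspace of one call to PAIRS. Each line takes $O(m)$ time. Space and update time are therefore always $O(m)$.

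#### 5.3.2 Proof of correctness

Fix $i\le n$ and a set $Z$ of $k$ centers, and let $F=\mathrm{COST}(P_i,1,Z)$. If $F=0$, then $Q_i\subseteq P_i$ also has cost zero. Assume that $F>0$.

Give each $p\in P_i$ weight $w(p)=1$ before it arrives, its stored weight while it is in $Q$, and weight 0 after it is deleted. Consider the list of numbers $w(p)D(p,Z)$ for $p\in P_i$. Its sum starts at $F$ and equals $\mathrm{COST}(Q_i,w_i,Z)$ after $p_i$ is processed. Arrivals leave the list unchanged, and a flip replaces two entries $u,v$ by $(2u,0)$ or $(0,2v)$. The pair being flipped is determined by the earlier coins.

In the analysis, stop as soon as the sum differs from $F$ by more than $\epsilon F$, or else after $p_i$ is processed. Every flip performed comes from a copy of the buffer taken before stopping, and that copy has cost at most $2F$. Lemma 4 therefore applies with $t=2F/m$ and gives $u,v\le U:=5\rho^3kt$. We now choose $H$ for Lemma 5.

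1. Let $D$ be a squared metric, and take $\rho=2$. The triangle inequality for $\sqrt D$ gives $|\sqrt{D(x,Z)}-\sqrt{D(y,Z)}|\le\sqrt{D(x,y)}$. For a flipped pair $(x,y)$, this yields $(\sqrt u-\sqrt v)^2\le w(x)D(x,y)\le4t$, so
$$(u-v)^2=(\sqrt u-\sqrt v)^2(\sqrt u+\sqrt v)^2\le16t\max\{u,v\}.$$
Take $H=16t$. Then $U/H=5k/2$, and $L\le16t(4+\ln k)=\Lambda F/m$.

2. Let $D$ be any $\rho$-metric. Since $(u-v)^2\le U\max\{u,v\}$, take $H=U$. Then $L=3U=\Lambda F/m$.

If $(Q_i,w_i)$ has error greater than $\epsilon F$ on $Z$, then the stopped sum also differs from $F$ by more than $\epsilon F$. By Lemma 5 and (1), this has probability at most
$$2\exp\Big(-\frac{\epsilon^2m}{32\Lambda}\Big)\le\frac{\delta}{nN^k}.$$
A union bound over the $n$ prefixes and the at most $N^k$ sets of centers proves Theorem 3. $\blacksquare$

## 6 Lower Bounds

This section shows why the statement in [4] has to be corrected. It is not used in the proof of Theorem 3. The bounds hold even offline, and even for coresets containing points outside the input.

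### 6.1 Arbitrary $\rho$-Metrics

Let $a\ge10k$ and $a+20\le b\le2a$. Let $P=\mathcal X$ be a grid with $k+1$ rows and $2k$ columns, so that $n=N=2k(k+1)$. For distinct points, set $D=1$ if they share a row, $D=a$ if they share a column, and $D=b$ otherwise.

This is a 2-metric. Indeed, 1 is the smallest positive distance, and any two-step path between different rows contains a step of length at least $a\ge b/2$.

**Proposition 6.** *If $\epsilon<(b-a)/(32a)$, then every $(k,\epsilon)$-coreset $(Q,w)$ for $P$ has more than $k$ points in each row.*

**Proof.** A *test* for row $i$ is a set of $k$ centers in distinct columns, one in each of the other rows. Every test has true cost $F=ka+kb+k(2k-1)$, and $2ka\le F\le4ka$.

Let $W_i$ be the weight of $Q$ in row $i$, and note that $\epsilon<1/4$. Testing row $i$ gives $aW_i\le(1+\epsilon)F\le5ka$, so every row has weight at most $5k$. The rows other than $i$ thus have total weight $W'\le5k^2\le ka/2$. The same test gives $2aW_i+W'\ge(1-\epsilon)F\ge3ka/2$, so $W_i\ge k/2$.

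Suppose that $Q$ has at most $k$ points in row $i$. Choose a test $Z$ for that row whose columns cover these points. Then
$$\mathrm{COST}(Q,w,Z)\le aW_i+W'.$$
The other $k$ rows and the $k$ columns missed by $Z$ form a square. Its cyclic diagonals are $k$ disjoint tests, so one of them, $Z'$, carries weight at most $W'/k\le5k$. Hence
$$\mathrm{COST}(Q,w,Z')\ge bW_i+W'-5k.$$
The two costs differ by at least $(b-a)k/2-5k\ge(b-a)k/4>8\epsilon ka\ge2\epsilon F$. They cannot both be within $\epsilon F$ of $F$. $\blacksquare$

**Corollary 7.** *The bound $(*)$ fails for 2-metrics at $\epsilon=1/33$. It also fails for $\psi(x)=x^z$, for each fixed $z>2$.*

**Proof.** Fix $\delta=1/2$ and let $k$ grow. For the first claim take $a=20k$ and $b=40k$. More than $k^2$ points are needed, while $(*)$ is $O(k\log^2k)$.

For the second claim put $\ell=(10k)^{1/z}$ and use the metric
$$d=\ell\cdot\mathbf 1[\text{rows differ}]+\mathbf 1[\text{columns differ}].$$
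Then $D=d^z$ has the form above with $a=10k$ and $b=(\ell+1)^z$, and $a+20\le b\le2a$ for large $k$. Since $(b-a)/a>2/\ell$, Proposition 6 applies with $\epsilon=1/(16\ell)$. For this value, $(*)$ is $O(k^{1+2/z}\log^2k)=o(k^2)$. $\blacksquare$

The discrepancy enters [4] through its imported Theorem 5. The sample size there contains $\log n$, whereas the logarithm of the number of center sets is of order $k\log n$. With that substitution, the bound of [4] becomes $O(\epsilon^{-2}k(k\log k\log n+\log\frac1\delta))$, which part 2 of Theorem 3 implies.

### 6.2 The Number of Centers

Without a bound on $N$, no sublinear size is possible even for metric 1-median. Let $P$ have $n$ points, with $n$ even. For each $T\subseteq P$, add $n$ centers at distance 1 from the points of $T$. Let all other distances between distinct points be 2.

If $|Q|\le n/2$, choose $T\subseteq P\setminus Q$ of size $n/2$. Take one center for $T$ and one for $\emptyset$, both outside $Q$. They have equal costs on $Q$, but their true costs are $3n/2$ and $2n$. So $Q$ is not a $(1,\epsilon)$-coreset for any $\epsilon<1/7$.
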